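# One Condorcet Cycle, and the Optimality of Borda Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Prasad, Pareek and Ravikumar relaxed the Condorcet and independence axioms by a margin $\epsilon$, and showed that Borda Count needs the least margin among all positional scoring losses. Their route is to determine the margin of each loss and then minimize it. We give a short, self-contained proof that does neither: the classical Condorcet cycle on $n$ alternatives bounds all competitors at once. The proof gives the exact threshold $1/2-1/n$, settles the boundary case, and allows non-monotone scores and arbitrary tie-breaking. With two more distributions, it also shows that Borda Count is optimal among all Pareto-efficient rules, positional or not.

## 1. Introduction

A rank aggregation rule turns a distribution of votes over $n$ alternatives into a consensus ranking. Since Arrow (1951), it has been understood that a reasonable rule cannot decide every pair of alternatives from the votes on that pair alone. One may instead ask this only of pairs on which the vote is lopsided, and then ask how lopsided it has to be.

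In Machine Learning, Prasad et al. (2015) made this question precise with two axioms, $\epsilon$-Strong Condorcet and $\epsilon$-IIA. Their main result (Theorem 4 there) is that Borda Count satisfies both with the least $\epsilon$ among positional scoring losses. They build towards it in stages. To a scoring function $h$ they attach its largest and smallest score gaps $\Omega_h$ and $\omega_h$. They identify the threshold for each axiom as $\frac12(\Omega_h-\omega_h)/(\Omega_h+\omega_h)$ (Propositions 10 and 17). Finally, they minimize this expression using the bound $\Omega_h/\omega_h\ge n-1$ for Pareto-efficient losses (Lemma 1).

In Voting Theory, it is classical that majorities of size $1-1/n$ can form a cycle, while larger ones cannot (Usiskin, 1964; Greenberg, 1979). Baharad & Nitzan (2003) showed that the same quota governs the Condorcet consistency of Borda Count under supermajorities, and pointed out that the two quotas coincide. Courtin et al. (2015) studied such quotas for other positional rules. These works concern supermajority relations and their winners, rather than independence.

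In Social Welfare Theory, a standard step in proofs of Arrow's theorem shows that independence and Pareto-efficiency force all pairs to be decided alike. Condorcet cycles appear in these proofs too (Geanakoplos, 2005; D'Antoni, 2024).

Our first contribution is a direct proof of the theorem of Prasad et al. The Strong Condorcet half needs only the cycle and the usual one-line estimate for Borda scores, and we claim neither as new. The step we add shows that the same cycle settles $\epsilon$-IIA. If two alternatives merely trade two fixed positions, a positional rule decides between them in a way that does not depend on their names. Independence copies this decision to every edge of the cycle, which is impossible. The gap parameters, both threshold formulas and the minimization over $h$ therefore drop out.

Our second contribution extends optimality to all Pareto-efficient rules, by adapting the standard step from proofs of Arrow's theorem.

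Proofs are collected in Appendix A. The whole proof of the main theorem is Appendix A.1, which uses nothing but the definitions.

## 2. Problem Setup

Let $n\ge2$, and let $S_n$ be the set of rankings of the alternatives $[n]=\{1,\dots,n\}$. A ranking $\sigma$ puts $x$ in position $\sigma(x)$, with position 1 at the top. For a distribution $P$ on $S_n$ and $x\ne y$, let $P_{x<y}$ be the probability that $x$ is ranked above $y$.

**Definition 1.** A *rule* $F$ assigns to each distribution $P$ on $S_n$ a non-empty set $F(P)\subseteq S_n$. We write $x\succ_P y$ if every ranking in $F(P)$ puts $x$ above $y$.

This covers rules that return one ranking and rules that return several, both of which occur in Prasad et al. (2015). The relation $\succ_P$ is transitive, and it has no cycles because $F(P)$ is non-empty. Throughout, we set
$$\epsilon_n=\frac12-\frac1n,\qquad q=1-\frac1n=\frac12+\epsilon_n .$$

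## 3. Axiomatic Analysis

### 3.1. The Relaxed Axioms

We recall the axioms of Prasad et al. (2015). As there, the margin $\epsilon$ is always positive.

**Definition 2.** A rule satisfies *$\epsilon$-Strong Condorcet* if $P_{x<y}\ge\frac12+\epsilon$ implies $x\succ_P y$.

**Definition 3.** A rule satisfies *$\epsilon$-IIA* if, whenever $P_{x<y}=Q_{x<y}=\gamma$ with $|\gamma-\frac12|\ge\epsilon$, all rankings in $F(P)\cup F(Q)$ order $x$ and $y$ in the same way.

Three further axioms appear only in the supplementary results.

- *Pareto-efficiency:* $P_{x<y}=1$ implies $x\succ_P y$.
- *$\epsilon$-Majority Rule:* an alternative that is first with probability at least $\frac12+\epsilon$ is first in every returned ranking.
- *Monotonicity:* suppose $\sigma_2(x)<\sigma_1(x)$ and $\sigma_2(y)\ge\sigma_1(y)$ for all $y\ne x$. Then moving positive mass from $\sigma_1$ to $\sigma_2$ cannot worsen the returned position of $x$.

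### 3.2. An Impossibility Theorem with Relaxed Axioms

Arrow's obstruction persists up to the margin $\epsilon_n$, with no continuity or neutrality assumption on the rule.

**Theorem 1.** *If $0<\epsilon\le\epsilon_n$, no rule satisfies both Pareto-efficiency and $\epsilon$-IIA.*

The main theorem below does not depend on this result.

## 4. Positional Scoring Losses

**Definition 4.** For any $h:[n]\to\mathbb R$, the *positional scoring loss* is $\ell_h(\sigma,\sigma')=\sum_x h(\sigma'(x))\,\sigma(x)$. Its expectation is
$$\mathbb E_{\sigma'\sim P}[\ell_h(\sigma,\sigma')]=\sum_x f_P(x)\,\sigma(x),\qquad f_P(x)=\mathbb E_{\sigma'\sim P}[h(\sigma'(x))].\tag{1}$$
A *positional rule* for $h$ returns only rankings $\sigma$ that minimize (1). It may return all of them, or break ties in any manner. *Borda Count* is the case $h(i)=n-i$.

Tie-breaking is allowed only when $h$ is non-constant. Any form of the theorem needs this convention: a constant $h$ with a fixed tie-break ignores the votes, and so satisfies independence trivially.

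### 4.1. Optimality of Borda Count

**Theorem 2 (Main theorem).** *Let $n\ge2$ and $\epsilon>0$.*

*(a) If $\epsilon>\epsilon_n$, Borda Count satisfies $\epsilon$-Strong Condorcet and $\epsilon$-IIA.*

*(b) If $\epsilon\le\epsilon_n$, no rule satisfies $\epsilon$-Strong Condorcet.*

*(c) If $\epsilon\le\epsilon_n$, no positional rule satisfies $\epsilon$-IIA.*

Thus, whenever some positional rule satisfies either axiom with margin $\epsilon$, Borda Count satisfies both with that margin. This is Theorem 4 of Prasad et al. (2015), together with the value of the optimal threshold.

Theorem 2 makes no monotonicity assumption on $h$, whereas the route through threshold formulas needs some restriction. For $h(i)=i$, the gaps as defined by Prasad et al. are $\Omega_h=-1$ and $\omega_h=-(n-1)$. The formula then evaluates to $-\epsilon_n$, which by (c) is not the threshold when $n\ge3$.

### 4.2. A Sharp Possibility Theorem

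Together, the two theorems recover the possibility result of Prasad et al. (2015, Theorem 3), and show that leaving the positional class cannot improve it.

**Corollary 1.** *Let $\epsilon>0$. A rule satisfying Pareto-efficiency and $\epsilon$-IIA exists if and only if $\epsilon>\epsilon_n$. In that case Borda Count is such a rule, and it also satisfies Monotonicity, $\epsilon$-Strong Condorcet and $\epsilon$-Majority Rule.*

## A. Proofs

### A.1. Proof of the Main Theorem

For any positional rule,
$$f_P(x)>f_P(y)\ \Longrightarrow\ x\succ_P y,\tag{2}$$
since in a ranking with $y$ above $x$, exchanging the two would decrease (1).

**(a)** Let $\gamma=P_{x<y}\ge\frac12+\epsilon>q$. A vote with $x$ above $y$ gives $x$ a lead of at least one Borda point. Any other vote gives $y$ a lead of at most $n-1$. Hence
$$f_P(x)-f_P(y)\ \ge\ \gamma-(n-1)(1-\gamma)\ =\ n(\gamma-q)\ >\ 0,$$
and $x\succ_P y$. This is $\epsilon$-Strong Condorcet. It gives $\epsilon$-IIA as well, because every pair covered by that axiom is now ordered according to its majority.

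**(b)** Now $q\ge\frac12+\epsilon$. Read alternatives modulo $n$, and let $C$ be uniform on the $n$ rotations of the list $(1,2,\dots,n)$. Every rotation puts $x$ above $x+1$, except the one that starts with $x+1$. So
$$C_{x<x+1}=q\quad\text{for all }x.\tag{3}$$
Thus $\epsilon$-Strong Condorcet would give the cycle $1\succ_C2\succ_C\cdots\succ_C n\succ_C1$, which is impossible.

**(c)** If $h$ is constant, every ranking is returned and $\epsilon$-IIA fails with $P=Q=C$. Otherwise, fix positions $i<j$ with $h(i)\ne h(j)$. Given $x$, let $Q$ put mass $q$ on a ranking with $x$ and $x+1$ in positions $i$ and $j$ respectively, and mass $1-q$ on the same ranking with these two exchanged. Then $Q_{x<x+1}=q=C_{x<x+1}$, and
$$f_Q(x)-f_Q(x+1)=(2q-1)\bigl(h(i)-h(j)\bigr).$$
The right side is non-zero, as $q>\frac12$, and it does not depend on $x$. By (2), $\epsilon$-IIA would therefore give either $x\succ_C x+1$ for all $x$, or $x+1\succ_C x$ for all $x$. Both are cycles. ∎

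### A.2. Proof of Theorem 1

Suppose $F$ satisfies both axioms. Since $0<\epsilon\le\epsilon_n$, we have $n\ge3$ and $q\ge\frac12+\epsilon$. With $C$ as above, let $y$ be the top alternative of some ranking in $F(C)$. Put $x=y-1$ and $z=y+1$, so that $x,y,z$ are distinct. By (3) and $\epsilon$-IIA, for every distribution $P$,
$$P_{x<y}=q\ \Longrightarrow\ y\succ_P x,\qquad\qquad P_{y<z}=q\ \Longrightarrow\ y\succ_P z.\tag{4}$$
Define two distributions as follows. Rankings are listed from the top, and all other alternatives follow in a fixed order.

| | mass $q$ | mass $1-q$ |
|---|---|---|
| $A$ | $x,z,y$ | $z,y,x$ |
| $B$ | $x,y,z$ | $z,x,y$ |

In $A$, Pareto-efficiency gives $z\succ_A y$ and (4) gives $y\succ_A x$, so $z\succ_A x$. In $B$, Pareto-efficiency gives $x\succ_B y$ and (4) gives $y\succ_B z$, so $x\succ_B z$. But $A_{x<z}=B_{x<z}=q$, which contradicts $\epsilon$-IIA. ∎

### A.3. Proof of Corollary 1

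Necessity is Theorem 1. For $\epsilon>\epsilon_n$, Theorem 2(a) gives $\epsilon$-IIA and $\epsilon$-Strong Condorcet for Borda Count. Applied with margin $\frac12$, it gives Pareto-efficiency. If $x$ is first with probability at least $\frac12+\epsilon$, then $P_{x<y}\ge\frac12+\epsilon$ for every $y\ne x$, so $\epsilon$-Majority Rule follows.

For Monotonicity, the transfer of mass strictly raises the Borda score of $x$ and raises no other score. By (2), any $y$ that was below $x$ in a returned ranking had score at most that of $x$. After the transfer its score is strictly smaller than that of $x$, so it is below $x$ in every returned ranking. ∎
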